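# Tight Worst-Case Bounds on Support Regularization for Sparse Graphs on Densely Sampled Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Support Regularized Sparse Graph (SRSG) of Sun and Yang represents each data point by a few others and penalizes neighboring points that use different atoms. We determine how small this penalty can be made, by any algorithm, on manifold data. Take $n$ uniform samples from an $m$-dimensional chart with $k<m$ bounded derivatives, in unrestricted ambient dimension, and use $K$ nearest neighbors with $\log n\ll K\ll n$. Fix any sparsity of at least $2\binom{m+k}{k-1}$ and a sufficiently small reconstruction error $\varepsilon$. As $n\to\infty$, the optimal support distance per unit edge length on the worst chart is $\Theta(m^{k/2}\varepsilon^{-1/k})$, with constants depending only on $k$. A multiscale construction attains this rate, and the lower bound holds for every sparse code. If patches of points use disjoint sets of atoms, the optimal rate is $\Theta(m^{k-1/2}\varepsilon^{-1/k})$. For the same range of $K$, we also show that support-shrinking coordinate descent started from the $\ell^1$-graph never adds an edge on uniform samples from a sphere, with high probability.

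## 1 Introduction

Sparse graphs for clustering, such as the $\ell^1$-graph (Cheng et al., 2010) and the graph of Sparse Subspace Clustering (Elhamifar and Vidal, 2013), join each data point to the atoms in its sparse representation. These representations are computed separately, so two close points may have no atom in common. Sun and Yang (2023) address this with the Support Regularized Sparse Graph (SRSG). Its objective counts the atoms on which neighboring points disagree, a penalty also used by Yang et al. (2017). They minimize it one column at a time and prove a local convergence rate for a simplified column subproblem. This leaves open how good the resulting graph can be. How slowly can the supports of accurate sparse codes vary along a manifold?

A natural construction cuts the manifold into patches and gives each patch its own atoms, as in piecewise linear manifold approximation (Allard et al., 2012; Liao and Maggioni, 2019). The closest earlier result we know is that of Charikar et al. (1998). Random partitions of $\mathbb R^m$ into cells of radius $\rho$ can separate nearby points at rate $O(\sqrt m/\rho)$ per unit length, and this is optimal. On a manifold of bounded curvature, error $\varepsilon$ allows patches of radius about $\sqrt\varepsilon$ with about $m$ atoms each. This gives $m^{3/2}/\sqrt\varepsilon$ support changes per unit length. Lower bounds for partitions do not settle our question, because a sparse code can replace some atoms and keep the others. The correct worst-case answer turns out to be $m/\sqrt\varepsilon$.

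This paper makes three contributions, all for dense noiseless samples with $\log n\ll K\ll n$. First, for charts with $k$ bounded derivatives and small $\varepsilon$, we construct codes with $O(m^{k-1})$ atoms per point and $O(m^{k/2}\varepsilon^{-1/k})$ support changes per unit length. Secondly, we prove that for $m>k$, any fixed sparsity and sufficiently small $\varepsilon$, no code does better on the worst chart. Codes built from disjoint patches lose a further factor of order $m^{(k-1)/2}$. Thirdly, we give an example in which the support shrinkage used in the analysis of Sun and Yang keeps their algorithm far from the optimum.

Section 2 recalls SRSG and fixes the data model. Section 3 states the matching bounds, Section 4 treats coordinate descent, and the appendix contains the proofs. We write $Z^i$ for the $i$-th column of $Z$, $[n]=\{1,\dots,n\}$, and $\triangle$ for symmetric difference. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a multilinear map, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projector onto $V$ is $P_V$. Positive constants $c_k,C_k$ depend only on $k$, and "with high probability" means with probability tending to one as $n\to\infty$.

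## 2 Preliminaries: SRSG and the Manifold Model

Let $X=[x_1,\dots,x_n]$ have unit columns. Put $S_{ij}=1$ if $x_j$ is one of the $K$ nearest neighbors of $x_i$, and $S_{ij}=0$ otherwise. Over matrices $Z$ with zero diagonal, SRSG minimizes

$$
L(Z)=\sum_{i=1}^n\|x_i-XZ^i\|^2+\gamma R_S(Z),\qquad R_S(Z)=\sum_{i,j}S_{ij}\,d(Z^i,Z^j),
$$

where the support distance is

$$
d(Z^i,Z^j)=\big|\big(\operatorname{supp}Z^i\,\triangle\,\operatorname{supp}Z^j\big)\setminus\{i,j\}\big|.
$$

The full supports $[n]\setminus\{i\}$ give $R_S=0$, so we impose sparsity explicitly.

**Definition 2.1.** Let $\Omega=[0,1]^m$ and $A_k=\sqrt{2(2k-1)!!}$. A *$k$-smooth chart* is a $C^k$ map $\varphi$ from $\Omega$ to the unit sphere of a real Hilbert space such that

$$
\|D^j\varphi(u)\|\le A_k\quad(1\le j\le k),\qquad \|\varphi(u)-\varphi(v)\|\ge\tfrac12\min\{\|u-v\|,1\}
$$

for all $u,v\in\Omega$.

The data are $x_i=\varphi(u_i)$, with $u_1,\dots,u_n$ independent and uniform in $\Omega$. They can be placed isometrically in $\mathbb R^n$. Throughout the paper,

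$$
K/\log n\to\infty,\qquad K/n\to0, \tag{1}
$$

while the chart, the sparsity and the error level stay fixed as $n\to\infty$.

## 3 Optimal Support Regularization

An *$(s,\varepsilon)$-code* is a matrix $Z$ with zero diagonal, at most $s$ nonzero entries per column, and $\frac1n\sum_i\|x_i-XZ^i\|^2\le\varepsilon^2$. Its coefficients may be arbitrarily large, and its atoms may lie anywhere on the manifold. Define

$$
\ell=\sum_{i,j}S_{ij}\|x_i-x_j\|,\qquad \Lambda(s,\varepsilon)=\inf\{R_S(Z)/\ell:\ Z\text{ is an }(s,\varepsilon)\text{-code}\},
$$

with $\inf\emptyset=\infty$. Thus $\Lambda$ is the least number of support changes per unit edge length.

A code is *patchwise* if there are pairwise disjoint sets $P_1,P_2,\dots\subseteq[n]$ such that every $\operatorname{supp}Z^i$ equals $P_b\setminus\{i\}$ for some $b$. We write $\Lambda_{\rm patch}$ for the infimum over patchwise codes.

### 3.1 Multiscale Sparse Graph by Lazy Interpolation

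A *stencil of degree $j$* is a set of $\binom{m+j}{j}$ sample parameters on which interpolation by polynomials of degree at most $j$ is uniquely solvable. Lemma A.1 provides a fine tiling of $\Omega$ in which every tile contains two disjoint, well-conditioned stencils of each degree $j<k$. Having two ensures that no point needs itself as an atom.

> **Algorithm 1: Multiscale Sparse Graph**
>
> 1. Input the pairs $(u_i,x_i)$ and $\varepsilon$. Set $\bar\rho=(\varepsilon/(2\cdot4^kA_k))^{1/k}$ and $\rho_j=m^{\,j-(k-1)/2}\bar\rho$ for $0\le j<k$. Take the tiling of Lemma A.1 for $\rho_0$.
> 2. For each $j$, draw a sequence of independent uniform points in $[-1,2]^m$. For $u\in\Omega$, take the first one within distance $\rho_j$ of $u$, and let $c_j(u)$ be its projection onto $\Omega$.
> 3. Let $T(u)\subseteq[n]$ index the union over $j$ of the two degree-$j$ stencils in the tile containing $c_j(u)$. Break ties between tiles by a fixed rule.
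> 4. Compute $Z^i$ by least squares on $T(u_i)\setminus\{i\}$. Perturb any zero coefficients on this set to be nonzero, moving $XZ^i$ by at most $\varepsilon/2$.

The algorithm uses the parameters $u_i$. Its purpose is to show what can be attained.

**Theorem 3.1.** *Let $m,k\ge1$ and $s\ge s_k:=2\binom{m+k}{k-1}$, and let $\varepsilon$ be sufficiently small in terms of $m$ and $k$. For every $k$-smooth chart, with high probability,*

$$
\Lambda(s,\varepsilon)\le C_k\,m^{k/2}\varepsilon^{-1/k},\qquad \Lambda_{\rm patch}(s,\varepsilon)\le C_k\,m^{k-1/2}\varepsilon^{-1/k}.
$$

**Key Idea in the Proof of Theorem 3.1.** The $j$-th derivative takes about $m^j$ atoms to encode, and these atoms are replaced on the length scale $\rho_j$. The error is governed by the product $\prod_j\rho_j$, while the cost is the sum $\sum_j m^j\sqrt m/\rho_j$. Making the summands equal gives $\rho_j\propto m^j$. For $k=2$, the base point is therefore replaced $m$ times as often as the tangent frame.

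Step 2 is the ball carving of Charikar et al. (1998). Matching derivatives of different orders at different centers is the idea of Abel–Goncharov interpolation (see Davis, 1963). Reusing expensive derivatives for longer also underlies the lazy Hessians of Doikov et al. (2023).

### 3.2 Lower Bounds for All Sparse Graphs

**Theorem 3.2.** *Let $m>k\ge1$ and $s\ge1$, and let $\varepsilon$ be sufficiently small in terms of $m,k,s$.*

*(a) There is a $k$-smooth chart, depending on $\varepsilon$, for which with high probability*

$$
\Lambda(s,\varepsilon)\ge c_k\,m^{k/2}\varepsilon^{-1/k}.
$$

*(b) There is a $k$-smooth chart, depending on $\varepsilon$, for which with high probability*

$$
\Lambda_{\rm patch}(s,\varepsilon)\ge c_k\,m^{k-1/2}\varepsilon^{-1/k}.
$$

*(c) If $s<\frac12\lfloor(m-1)/k\rfloor^k$, the bound in (a) holds for a single chart that depends only on $m$ and is $j$-smooth for every $j$.*

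Parts (a) and (b) match Theorem 3.1. In particular, increasing the sparsity beyond $s_k$ does not improve the worst-case rate. Part (c) shows that additional smoothness does not improve it either until the sparsity reaches order $m^k$.

**Key Idea in the Proof of Theorem 3.2.** We place a product of $k$ hypercubes of different sizes inside the chart. After a bounded linear map, its vertices become tensors $\sigma^1\otimes\cdots\otimes\sigma^k$ of sign vectors. Suppose that flipping a coordinate of $\sigma^j$ typically changes far fewer than $m^{j-1}$ atoms. A rank inequality (Lemma A.2) then lets us replace the factors $\sigma^1,\sigma^2,\dots$ successively by arbitrary basis vectors, while staying close to the span of the atoms on average. The atoms must therefore capture half of the whole tensor space. For small $s$ this is impossible. For larger $s$, we move along a line through many orthogonal copies of the tensor space, which forces too many support changes.

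### 3.3 Optimal Value of the SRSG Objective

Write $\gamma=\beta n/\ell$, so that $L(Z)/n$ is the mean squared residual plus $\beta R_S(Z)/\ell$.

**Corollary 3.3.** *Let $m>k$ and $s\ge s_k$, and fix $\beta>0$ sufficiently small in terms of $m,k,s$. Let $L^*$ be the infimum of $L$ over zero-diagonal matrices with $s$-sparse columns. For every $k$-smooth chart, with high probability,*

$$
L^*/n\le C_k\,(\beta m^{k/2})^{2k/(2k+1)}.
$$

*For some $k$-smooth chart, the reverse inequality holds with high probability, with $c_k$ in place of $C_k$.*

*Proof.* Choose $\varepsilon$ with $\varepsilon^2=\beta m^{k/2}\varepsilon^{-1/k}$. Theorem 3.1 gives $L^*/n\le C_k\varepsilon^2$. On the chart of Theorem 3.2(a), every admissible $Z$ has either mean squared residual above $\varepsilon^2$ or $\beta R_S(Z)/\ell\ge c_k\varepsilon^2$. ∎

## 4 Comparison with Support-Shrinking Coordinate Descent

Sun and Yang start from the $\ell^1$-graph, whose columns minimize $\|x_i-XZ^i\|^2+\lambda_1\|Z^i\|_1$ subject to $Z^i_i=0$, for some $\lambda_1>0$. When column $i$ is updated, atom $t$ has weight

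$$
c_{ti}=K-2\,|\{j:S_{ij}=1,\ Z^j_t\ne0\}|.
$$

Call a column update *support-shrinking* if it never makes a zero entry nonzero when $c_{ti}>0$. The proof of their Theorem 3.2 rests on this property of the inner solver, under that theorem's step size condition.

**Proposition 4.1.** *Let the $x_i$ be independent and uniform on the sphere $\mathbb S^m$, with $m\ge1$ fixed, and assume (1). With high probability, every $Z$ reachable from the $\ell^1$-graph by support-shrinking updates has its support contained in the initial support, and*

$$
L(Z)\ge n\min\{1,\gamma K/2\}.
$$

*Almost surely, some code with $m+2$ or fewer atoms per point has $L=0$.*

For $\gamma=\beta n/\ell$ with $\beta$ fixed, $\gamma K$ tends to infinity because the mean edge length tends to zero. Such updates then never improve on the value $L(0)=n$ of the empty graph.

## 5 Conclusion

For densely sampled $k$-smooth charts with $m>k$, sparsity at least $s_k$ and small error, the worst-case optimal support distance per unit length is $\Theta(m^{k/2}\varepsilon^{-1/k})$. For $k\ge2$, patchwise codes cannot attain this rate, while codes that replace atoms on several scales do. The results concern the SRSG objective and make no claim about clustering accuracy. They do not cover a fixed number of neighbors, such as the value $K=5$ in the experiments of Sun and Yang.

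## A Proofs and More Technical Results

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *For each $\rho_0>0$ there is a tiling of $\Omega$ by congruent cubes of diameter at most $\rho_0$ such that the following holds with high probability. For each $j<k$, the interior of every tile contains two disjoint stencils of degree $j$. Every Hilbert-valued $C^{j+1}$ function $g$ vanishing on either stencil satisfies*

$$
\sup_{\rm tile}\|D^jg\|\le\rho_0\sup_{\rm tile}\|D^{j+1}g\|. \tag{2}
$$

*Proof.* For each $j<k$, fix two disjoint sets in the open unit cube on which degree-$j$ interpolation is uniquely solvable. By continuity of the inverse Vandermonde matrix, there are $\theta>0$ and $M\ge1$ with the following property. After each point is moved by at most $\theta$, the sets remain disjoint, interior and uniquely solvable, and $\|D^j\pi\|\le M\max\|\pi\|$ for every polynomial $\pi$ of degree at most $j$. The maximum is taken over either set. The Hilbert-valued case follows from the scalar case by pairing with unit vectors.

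Use tiles of side $b\le\rho_0/(Mm^{k/2})$, and scale these sets into each tile. With high probability, each of the finitely many balls of radius $b\theta$ around the scaled points contains a sample. These samples form the stencils.

Let $\pi$ be the degree-$j$ Taylor polynomial of $g$ at any point $c$ of the tile. On the stencil, $\|\pi\|\le(\sqrt m\,b)^{j+1}\sup\|D^{j+1}g\|$. Hence

$$
\|D^jg(c)\|=\|D^j\pi\|\le Mb^{-j}(\sqrt m\,b)^{j+1}\sup\|D^{j+1}g\|,
$$

which gives (2). ∎

**Proof of Theorem 3.1.** Take $\varepsilon$ small enough that $\rho_{k-1}\le1$, and condition on a sample satisfying Lemma A.1. Algorithm 1 uses at most $2\sum_{j<k}\binom{m+j}{j}=s_k$ atoms per point.

*Error.* Fix $u=u_i$. For each $j$, choose a degree-$j$ stencil from Step 3 that omits $u_i$. Set $g_k=\varphi$. For $j=k-1,\dots,0$, let $\pi_j$ be the degree-$j$ interpolant of $g_{j+1}$ on the chosen stencil, and put $g_j=g_{j+1}-\pi_j$. By induction, the coefficients of every $\pi_j$ lie in the span of $\{x_t:t\in T(u)\setminus\{i\}\}$. The least squares residual is therefore at most $\|g_0(u)\|$.

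Let $B_j=\{v\in\Omega:\|v-u\|\le2\rho_j\}$. Since $\|c_j(u)-u\|\le\rho_j$, this convex set contains the tile of $c_j(u)$ and lies within $3\rho_j$ of $c_j(u)$. Also $D^{j+1}g_j=D^{j+1}g_{j+1}$. By (2) and the mean value inequality,

$$
\sup_{B_j}\|D^jg_j\|\le(\rho_0+3\rho_j)\sup_{B_j}\|D^{j+1}g_{j+1}\|\le4\rho_j\sup_{B_j}\|D^{j+1}g_{j+1}\|.
$$

The sets $B_j$ increase with $j$, so $\|g_0(u)\|\le4^kA_k\prod_j\rho_j=\varepsilon/2$. After Step 4, every residual is at most $\varepsilon$.

*Support distance.* Let $v_m$ be the volume of the unit ball in $\mathbb R^m$, so that $v_{m-1}/v_m\le\sqrt m$. Let $U_1,U_2$ be the balls of radius $\rho_j$ around $u,v$. If the first random point to hit their union lies in their intersection, then $c_j(u)=c_j(v)$. Slicing parallel to $u-v$ gives $\operatorname{vol}(U_1\triangle U_2)\le2\|u-v\|v_{m-1}\rho_j^{m-1}$. Thus

$$
\Pr[c_j(u)\ne c_j(v)]\le\min\Big\{1,\frac{2\sqrt m\,\|u-v\|}{\rho_j}\Big\}\le\frac{4\sqrt m}{\rho_j}\|\varphi(u)-\varphi(v)\|. \tag{3}
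$$

A change of $c_j$ affects at most $4\binom{m+j}{j}\le4(2m)^j$ atoms. Since $d(Z^i,Z^{i'})\le|T(u_i)\triangle T(u_{i'})|$,

$$
\mathbb E R_S(Z)\le16\sqrt m\,\ell\sum_{j<k}\frac{(2m)^j}{\rho_j}\le\frac{2^{k+4}\sqrt m}{\rho_0}\,\ell\le C_km^{k/2}\varepsilon^{-1/k}\ell .
$$

Some outcome of Step 2 attains this bound.

For a patchwise code, use the same radius $\bar\rho$ and the same center for all $j$. The error estimate is unchanged. Now $T(u)$ depends on one tile only, and different tiles give disjoint sets. By (3),

$$
\mathbb ER_S(Z)\le8s_k\sqrt m\,\ell/\bar\rho\le C_km^{k-1/2}\varepsilon^{-1/k}\ell.\qquad∎
$$

### A.2 A Rank Inequality on Products of Hypercubes

Let $\sigma=(\sigma^1,\dots,\sigma^q)$ be uniform in $(\{\pm1\}^p)^q$. Consider a family of subspaces $V(\sigma)$ of a Euclidean space containing $E=(\mathbb R^p)^{\otimes q}$. The family may be random, independently of $\sigma$. Put $Q(\sigma)=I-P_{V(\sigma)}$. For $0\le j\le q$, define the isometry $Y_j(\sigma):(\mathbb R^p)^{\otimes j}\to E$ and the number $\mu_j$ by

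$$
Y_j(\sigma)z=z\otimes\frac{\sigma^{j+1}}{\sqrt p}\otimes\cdots\otimes\frac{\sigma^q}{\sqrt p},\qquad \mu_j=p^{-j}\,\mathbb E\|Q(\sigma)Y_j(\sigma)\|_F^2 .
$$

With $y(\sigma)=p^{-q/2}\sigma^1\otimes\cdots\otimes\sigma^q$, the two extreme cases are

$$
\mu_0=\mathbb E\operatorname{dist}^2(y(\sigma),V(\sigma)),\qquad \mu_q=1-p^{-q}\,\mathbb E\operatorname{tr}(P_{V(\sigma)}P_E). \tag{4}
$$

Let $\sigma'$ be obtained by flipping a uniformly chosen coordinate of $\sigma^j$, and put

$$
b_j=\mathbb E\min\{1,\ p^{1-j}\operatorname{rank}(Q(\sigma)-Q(\sigma'))\}.
$$

**Lemma A.2.** *For $1\le j\le q$, we have $\mu_j\le\sqrt{\mu_{j-1}}+b_j$.*

*Proof.* Put $N=p^{j-1}$, and define $J_iz=Y_j(\sigma)(z\otimes e_i)$ for $i\in[p]$. The $J_i$ are isometries on an $N$-dimensional space. They have orthogonal ranges and do not depend on $\sigma^j$. Moreover $Y_{j-1}(\sigma)=p^{-1/2}\sum_i\sigma^j_iJ_i$. Define the $N\times N$ matrices

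$$
F_i(\sigma)=J_i^\top Q(\sigma)Y_{j-1}(\sigma),\qquad G_i(\sigma)=J_i^\top Q(\sigma)J_i .
$$

Then $0\preceq G_i\preceq I$, and

$$
\sum_i\mathbb E\|F_i\|_F^2\le N\mu_{j-1},\qquad \mu_j=\frac1{pN}\sum_i\mathbb E\operatorname{tr}G_i .
$$

If $\sigma'$ flips $\sigma^j_i$, then

$$
F_i(\sigma)-F_i(\sigma')=\frac{2\sigma_i^j}{\sqrt p}\,G_i(\sigma)+H_i,\qquad H_i=J_i^\top\big(Q(\sigma)-Q(\sigma')\big)Y_{j-1}(\sigma').
$$

Let $\Pi$ be the projector onto $\ker H_i$. Splitting the trace along $\Pi$ and $I-\Pi$ gives

$$
\operatorname{tr}G_i=\operatorname{tr}(G_i\Pi)+\operatorname{tr}(G_i(I-\Pi))\le\frac{\sqrt{pN}}2\|F_i(\sigma)-F_i(\sigma')\|_F+\operatorname{rank}H_i .
$$

The rank of $H_i$ is at most $\min\{N,\operatorname{rank}(Q(\sigma)-Q(\sigma'))\}$. Since $\sigma'$ is also uniform, averaging and applying Cauchy–Schwarz yields

$$
\mu_j\le\frac1{\sqrt{pN}}\sum_i\mathbb E\|F_i\|_F+b_j\le\sqrt{\mu_{j-1}}+b_j.\qquad∎
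$$

We record two facts for later use. First, put $\kappa_j=4\cdot8^{-2^{k-j}}$ and $\kappa=\kappa_0$. For $j\ge1$ we have $\sqrt{\kappa_{j-1}}=\kappa_j/2$ and $\kappa\le\kappa_j/2$. Hence, for $q=k$,

$$
\mu_0,b_1,\dots,b_k\le\kappa\quad\Longrightarrow\quad\mu_k\le\tfrac12. \tag{5}
$$

Secondly, suppose $V,V'$ are spanned by the subfamilies with index sets $T,T'$ of one family of vectors. Comparing both projectors with the projector onto the span indexed by $T\cap T'$ shows that

$$
\operatorname{rank}(P_V-P_{V'})\le|T\triangle T'|. \tag{6}
$$

### A.3 The Hard Charts and Random Probes

From now on $m>k$ and $p=\lfloor(m-1)/k\rfloor$, so $kp\le m-1$ and $p\ge m/(2k)$. We use the standard feature map of the Gaussian kernel,

$$
a(u)=e^{-\|u\|^2/2}\big(u^\nu/\sqrt{\nu!}\big)_{\nu\in\mathbb N_0^m},\qquad\langle a(u),a(v)\rangle=e^{-\|u-v\|^2/2}.
$$

It has the same inner products as $u\mapsto e^{\mathrm i\langle u,\xi\rangle}$ in $L^2$ of a standard Gaussian vector $\xi$. Hölder's inequality therefore gives $\|D^ja\|^2\le(2j-1)!!$. For $0<\rho\le\frac12$, define

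$$
\varphi_\rho(u)=\Big(\sqrt{1-\rho^{2k}}\;a(u),\ \rho^k\,a(u/\rho)\Big).
$$

The derivative bound and the inequality $2(1-e^{-t^2/2})\ge\frac14\min\{t^2,1\}$ show that $\varphi_\rho$ is $k$-smooth, and that $a$ is $j$-smooth for every $j$. For both charts, the distance between images is a strictly increasing function of $\|u-v\|$. So $S$ is also the nearest neighbor graph of the parameters.

**Lemma A.3.** *Let $1\le q\le k$ and $c\in\mathbb R^m$, and let $O$ be orthogonal. Let $t_0<\dots<t_{M-1}$ have gaps at least $2$. There is a linear map $\Phi$ into $(\mathbb R^p)^{\otimes q}\otimes\mathbb R^M$, of norm at most $2$, such that for all $w^1,\dots,w^q\in\mathbb R^p$ and all $l$,*

$$
\Phi\,a\big(c+O(w^1,\dots,w^q,0,\dots,0,t_l)\big)=e^{-\sum_j\|w^j\|^2/2}\;w^1\otimes\cdots\otimes w^q\otimes e_l .
$$

*Proof.* The assignment $a(c+Ow)\mapsto a(w)$ preserves inner products, so it extends to a linear isometry. The vector $a(w)$ is the tensor product of the feature vector of the first $m-1$ coordinates and the one-dimensional feature vector $a_1(t_l)$.

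In the first factor, keep only the monomials that are products of exactly one variable from each block $w^j$. This is a coordinate projection. In the second factor, the Gram matrix of the vectors $a_1(t_l)$ has least eigenvalue at least $1-2\sum_{i\ge1}e^{-2i^2}>1/4$. So a linear map of norm at most $2$ sends each $a_1(t_l)$ to $e_l$. Take the tensor product of the two maps. ∎

Define $r$ by $v_mr^m=K/(2n)$, so that $r\to0$. Divide $\Omega$ into cubical *cells* of side $\delta=1/\lceil4m^{3/2}/r\rceil$. Their diameter is at most $r/(4m)$, and $n\delta^m/\log n\to\infty$. The following hold with high probability.

- **(G1)** If $i\ne j$ and $\|u_i-u_j\|\le r$, then $S_{ij}=1$.
- **(G2)** If $S_{ij}=1$, then $\|u_i-u_j\|\le8r$. In particular, $\ell\le8A_knKr$.
- **(G3)** Every cell contains at least $n\delta^m/2$ samples.

Indeed, a ball of radius $r$ has probability at most $K/(2n)$. For small $r$, a ball of radius $8r$ centered in $\Omega$ has probability at least $2^{-m}8^mK/(2n)\ge2K/n$. All three claims follow from Chernoff bounds and a union bound.

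Fix a sample satisfying (G1)–(G3), and an $(s,\varepsilon)$-code $Z$ with $R_S(Z)\le\lambda\ell$. Probabilities now refer only to the auxiliary randomness below. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly over such samples and codes.

A *probe* is specified by a component $\omega\,a(u/\varrho)$ of the chart, integers $1\le q\le k$ and $M\ge1$, and positive steps $h_1,\dots,h_q$. These do not depend on $n$ and must satisfy

$$
\sqrt p\,h_j\le\varrho,\qquad D:=2\sqrt p\sum_jh_j+8(M-1)\varrho\le\frac1{4m}. \tag{7}
$$

Its *amplitude* is $\alpha=\omega\prod_j(\sqrt p\,h_j/\varrho)$.

Put $r'=(1-\frac1{2m})r$. Draw the following independently:

- a point $c$, uniform in $[\frac1{4m},1-\frac1{4m}]^m$;
- a Haar orthogonal matrix $O$;
- the length $\tau$ of a uniform point in the shell $\{r'/2\le\|w\|\le r'\}$;
- for each cell, a uniformly chosen sample in it, called its *representative*.

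Let $i(u)$ be the index of the representative of the cell containing $u$. Set $\hat h_j=\lceil h_j/r'\rceil\tau$ and $g=\lceil4\varrho/r'\rceil\tau$. For large $n$, we have $\hat h_j\in[h_j/2,2h_j]$ and $g\in[2\varrho,8\varrho]$. For $0\le l<M$, define

$$
u(\sigma,l)=c+O(\hat h_1\sigma^1,\dots,\hat h_q\sigma^q,0,\dots,0,lg),\qquad T(\sigma,l)=\operatorname{supp}Z^{i(u(\sigma,l))}.
$$

These points are within distance $D$ of $c$, so they lie in $\Omega$.

Let $\Psi$ be the projection onto the chosen component, followed by the map of Lemma A.3 with center $c/\varrho$, matrix $O$ and $t_l=lg/\varrho$. Put

$$
V(\sigma,l)=\operatorname{span}\{\Psi x_t:t\in T(\sigma,l)\}.
$$

**Lemma A.4.** *There is a constant $C_*$, depending only on $k$, such that the following hold for large $n$ and every $\sigma,l$.*

1. *$\mathbb E\operatorname{dist}^2(y(\sigma)\otimes e_l,V(\sigma,l))\le C_*\varepsilon^2/\alpha^2$.*
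2. *If $\sigma'$ flips a coordinate of $\sigma^j$, then $\mathbb E|T(\sigma,l)\triangle T(\sigma',l)|\le C_*\lambda h_j+o(1)$. If $Z$ is patchwise, these two sets are equal or disjoint with probability $1-o(1)$.*
3. *If $l<M-1$, then $\mathbb E|T(\sigma,l)\triangle T(\sigma,l+1)|\le C_*\lambda\varrho+o(1)$.*
4. *The law of $T(\sigma,l)$ is within total variation distance $2\sqrt m\,D$ of the law of $\operatorname{supp}Z^{i(c)}$, which is the same for all probes.*

*Proof.* The density of $c$ is at most $2$. Given $(O,\tau)$, so is the density of any translate of $c$ by a function of $(O,\tau)$.

*Part 1.* Write $u=u(\sigma,l)$. By (G3), $i(u)$ takes each value with probability at most $2\delta^m\cdot2/(n\delta^m)=4/n$. The residual of $x_{i(u)}$ thus has mean square at most $4\varepsilon^2$. Also $\|\varphi(u)-x_{i(u)}\|\le A_kr\le\varepsilon$ for large $n$. So the distance from $\varphi(u)$ to the span of the atoms in $T(\sigma,l)$ has mean square at most $9\varepsilon^2$.

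By Lemma A.3 and (7), $\Psi\varphi(u)=\hat\alpha\,y(\sigma)\otimes e_l$, where

$$
\hat\alpha=\omega\,e^{-p\sum_j\hat h_j^2/(2\varrho^2)}\prod_j\frac{\sqrt p\,\hat h_j}{\varrho}\ge(2e^2)^{-k}\alpha .
$$

The claim follows because $\|\Psi\|\le2$.

*Parts 2 and 3.* Divide the segment between the two probe points into steps of length $\tau$. There are $2\lceil h_j/r'\rceil$ steps in Part 2 and $\lceil4\varrho/r'\rceil$ steps in Part 3.

Each step vector is uniform in the shell, whose volume is at least $K/(8n)$. The two ends of a step therefore have joint density at most $16n/K$. They lie in different cells, because $r'/2>r/(4m)$. Their representatives are at distance at most $r'+r/(2m)=r$, so they are joined in $S$ by (G1). A given ordered pair occurs as these representatives with probability at most

$$
\frac{16n}K\,\delta^{2m}\Big(\frac2{n\delta^m}\Big)^2=\frac{64}{nK}.
$$

By (G2), the expected support distance $d$ across one step is at most $64R_S(Z)/(nK)\le512A_k\lambda r$.

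It remains to account for the two coordinates that $d$ ignores. Let $T,T'$ be the supports at the ends of the segment. Condition on $(c,O,\tau)$ and on the representative $i_0$ at the first end. Each $t\in T$ differs from $i_0$, so it represents its own cell with conditional probability at most $2/(n\delta^m)$. The same argument applies to $T'$. Hence, with probability at least $1-4s/(n\delta^m)=1-o(1)$, no element of $T\cup T'$ is a representative.

On this event, every element of $T\triangle T'$ is counted by $d$ at some step. Off this event, we use $|T\triangle T'|\le2s$. Summing over the steps proves both expectation bounds. For a patchwise code, two supports from the same set $P_b$ can differ only at the indices of the two end representatives. This is excluded on the same event. Supports from different sets are disjoint.

*Part 4.* Translating the uniform law on a cube of side at least $1/2$ by a vector $w$ changes it by at most $2\|w\|_1\le2\sqrt m\,\|w\|$ in total variation. The representatives are independent of $(c,O,\tau)$, so the claim follows. ∎

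### A.4 Proof of Theorem 3.2

Choose $B$ and $\eta>0$, depending only on $k$, such that

$$
C_*B^{-2k}\le\kappa,\qquad C_*\eta\le\min\{\kappa/2,1/8\}.
$$

In each part we assume that a code with $R_S(Z)\le\lambda\ell$ exists and reach a contradiction for large $n$. All probes below satisfy (7), and $\rho\le1/2$, once $\varepsilon$ is small in terms of $m,k,s$. For each fixed $l$ we apply Section A.2 to the family $V(\cdot,l)$, with $E_l=(\mathbb R^p)^{\otimes q}\otimes e_l$ in the role of $E$.

**Part (a).** Put

$$
h=B\varepsilon^{1/k}p^{-k/2},\qquad h_j=p^{j-1}h,\qquad\rho=p^{k-1/2}h,\qquad\lambda=\eta/h .
$$

Use the chart $\varphi_\rho$. Probe its second component, so that $\omega=\rho^k$ and $\varrho=\rho$, with $q=k$ and $M=4s$. The amplitude is $\alpha=p^{k^2/2}h^k=B^k\varepsilon$. Lemma A.4 and (6) give

$$
\mu_0\le\kappa,\qquad b_j\le C_*\lambda h_j/p^{j-1}+o(1)=C_*\eta+o(1)\le\kappa .
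$$

By (4) and (5), $\mathbb E\operatorname{tr}(P_{V(\sigma,l)}P_{E_l})\ge p^k/2$ for every $l$.

Let $W(\sigma)=\sum_lV(\sigma,l)$. The spaces $E_l$ are orthogonal, so

$$
\mathbb E\dim W(\sigma)\ge\sum_l\mathbb E\operatorname{tr}(P_{W(\sigma)}P_{E_l})\ge Mp^k/2 .
$$

On the other hand, $W(\sigma)$ is spanned by the images under $\Psi$ of the atoms in $\bigcup_lT(\sigma,l)$. Part 3 of Lemma A.4 therefore gives

$$
\frac{Mp^k}2\le s+MC_*\lambda\rho+o(1)\le M\Big(\frac14+\frac{p^{k-1/2}}8\Big)+o(1). \tag{8}
$$

This is false for large $n$. Hence $\Lambda\ge\eta/h=(\eta/B)p^{k/2}\varepsilon^{-1/k}$, and $p\ge m/(2k)$ finishes the proof.

**Part (b).** For $k=1$ the claim follows from (a). For $k\ge2$, put

$$
h=B\varepsilon^{1/k}/\sqrt p,\qquad\rho=\sqrt p\,h,\qquad\lambda=\eta p^{k-1}/h .
$$

Use the chart $\varphi_\rho$, and suppose that $Z$ is patchwise.

We first show that most supports are large. Probe the first component, for which $\omega\ge1/2$ and $\varrho=1$. Take $q=k-1$, $M=1$, and all steps equal to $\varepsilon^\theta$, where $\theta=1/(k-\frac12)$. Since $(k-1)\theta<1<k\theta$, both $\varepsilon/\alpha$ and $\lambda\varepsilon^\theta$ tend to zero with $\varepsilon$. By Lemmas A.2 and A.4 and (6), $\mu_{k-1}$ is arbitrarily small once $\varepsilon$ is small and then $n$ is large.

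The random variable $1-p^{1-k}\operatorname{tr}(P_{V(\sigma,0)}P_{E_0})$ is nonnegative and has mean $\mu_{k-1}$. It is at least $p^{1-k}$ whenever $|T(\sigma,0)|<p^{k-1}$. Therefore

$$
\Pr[\,|T(\sigma,0)|<p^{k-1}]\le p^{k-1}\mu_{k-1}.
$$

Next probe the second component, with $q=k$, $M=4s$ and all steps equal to $h$. Its amplitude is $\rho^k=B^k\varepsilon$, so $\mu_0\le\kappa$. For both probes, $D$ tends to zero with $\varepsilon$. By Part 4 of Lemma A.4, the second probe thus satisfies $\Pr[\,|T(\sigma,l)|<p^{k-1}]\le\kappa/4$ for small $\varepsilon$ and large $n$.

With probability $1-o(1)$, the supports $T=T(\sigma,l)$ and $T'=T(\sigma',l)$ across a flip are equal or disjoint. If they are disjoint, then $|T\triangle T'|\ge|T|$. Markov's inequality gives

$$
b_j\le\Pr[T\ne T']\le\frac\kappa4+\frac{C_*\lambda h}{p^{k-1}}+o(1)\le\kappa .
$$

So (5) applies for every $l$. Since again $\lambda\rho=\eta p^{k-1/2}$, we obtain the contradiction (8). Hence $\Lambda_{\rm patch}\ge(\eta/B)p^{k-1/2}\varepsilon^{-1/k}$.

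**Part (c).** Use the chart $a$, with $\omega=\varrho=1$, $q=k$ and $M=1$. Take $h_j$ and $\lambda$ as in (a). The amplitude is again $B^k\varepsilon$, and the same estimates give $\mu_k\le1/2$. By (4),

$$
s\ge\mathbb E\dim V(\sigma,0)\ge p^k/2,
$$

contrary to the assumption on $s$. ∎

### A.5 Proof of Proposition 4.1

Let $\zeta=C(\log n/n)^{1/m}$, with $C$ large in terms of $m$. A net argument and Chernoff bounds give two facts with high probability. Every open cap of geodesic radius $\zeta$ contains at least two samples. For every $t$, at most $O_m(\log n)$ samples lie within geodesic distance $2\zeta$ of $x_t$ or $-x_t$.

Let $Z^i\ne0$ be a column of the $\ell^1$-graph, with residual $w=x_i-XZ^i$. Optimality gives $|\langle w,x_t\rangle|\le\lambda_1/2$ for all $t\ne i$, and $\langle w,x_t\rangle=\frac{\lambda_1}2\operatorname{sign}Z^i_t$ on the support. In particular $\|w\|\ge\lambda_1/2$, so

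$$
\langle w,x_i\rangle=\|w\|^2+\frac{\lambda_1}2\|Z^i\|_1\ge\frac{\lambda_1}2\big(\|w\|+\|Z^i\|_1\big)\ge\frac{\lambda_1}2 .
$$

Consider the closed cap $\{x\in\mathbb S^m:\langle w,x\rangle\ge\lambda_1/2\}$. It contains $x_i$, and it contains one of $\pm x_t$ for every $t$ in the support. Its interior contains at most one sample, so its radius is less than $\zeta$. Thus $x_i$ lies within $2\zeta$ of $x_t$ or $-x_t$. It follows that, for large $n$, each atom is initially used by at most $O_m(\log n)\le K/4$ points.

While this remains true, every $c_{ti}$ is at least $K/2$. By induction, support-shrinking updates never create a nonzero entry.

Now let $Z$ be any iterate. A zero column has residual $1$. If $Z^i_t\ne0$, then at least $K-K/4-1\ge K/2$ neighbors $j$ of $i$ satisfy $j\ne t$ and $Z^j_t=0$. Each of them has $d(Z^i,Z^j)\ge1$. Every column therefore contributes at least $\min\{1,\gamma K/2\}$ to $L(Z)$.

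Finally, let $P=\{1,\dots,m+2\}$. Almost surely, any $m+1$ of the atoms in $P$ form a basis of $\mathbb R^{m+1}$, so the linear dependence among them has full support. Hence every $x_i$ has an exact representation with support exactly $P\setminus\{i\}$. All support distances vanish, and $L=0$. ∎

## References

W. K. Allard, G. Chen, and M. Maggioni. Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis. *Applied and Computational Harmonic Analysis*, 32(3), 2012.

M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, 1998.

B. Cheng, J. Yang, S. Yan, Y. Fu, and T. S. Huang. Learning with $\ell^1$-graph for image analysis. *IEEE Transactions on Image Processing*, 19(4), 2010.

P. J. Davis. *Interpolation and Approximation*. Blaisdell, 1963.

N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *ICML*, 2023.

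E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(11), 2013.

W. Liao and M. Maggioni. Adaptive geometric multiscale approximations for intrinsically low-dimensional data. *Journal of Machine Learning Research*, 20, 2019. arXiv:1611.01179.

D. Sun and Y. Yang. Locally regularized sparse graph by fast proximal gradient descent. In *UAI*, 2023. arXiv:2409.17090.

Y. Yang, J. Yu, P. Kohli, J. Yang, and T. S. Huang. Support regularized sparse coding and its fast encoder. In *ICLR*, 2017.
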